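# Context-free Recognition with Less Padding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Looped transformers recognize every context-free language (CFL) in logarithmic depth if the input is followed by enough padding. For inputs of length $N$, Jerad et al. (2026) use $O(N^6)$ padding symbols, and state the bound $O(N^7)$ when all attention is causally masked. The exponent 6 comes from classical parallel parsers. Accelerating those parsers by fast matrix multiplication would give the exponent $2\omega$, currently bounded by $4.5$. We show that $O(N^{4.2})$ padding symbols suffice, with $O(\log N)$ looping and causal masking alone. The proof rests on a deterministic parallel parser that never multiplies two tables of partial derivations. For unambiguous and, more generally, polynomially ambiguous CFLs, we reduce the padding to $O(N^{2.25+\varepsilon})$, again with $O(\log N)$ looping. The previous construction for unambiguous CFLs used $O(N^3)$ padding and $O(\log^2 N)$ looping.

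## 1 Introduction

Context-free grammars are the standard model of nested syntax, so it is natural to ask what resources a transformer needs to recognize their languages. Two resources can grow with the input while the parameters stay fixed: the number of times a block of layers is *looped*, and the number of blank *padding* symbols appended to the input (Merrill & Sabharwal, 2025a,b). Jerad et al. (2026) prove that $O(\log N)$ looping and $O(N^6)$ padding suffice for every CFL. We reduce the padding while keeping the looping logarithmic.

The obstacle is older than transformers. Parallel parsers in the tradition of Ruzzo (1980) and Rytter (1985) tabulate derivations with one gap. The table is a matrix of dimension $\Theta(N^2)$, and every round squares it with $\Theta(N^6)$ operations. Fast matrix multiplication lowers this to $N^{2\omega+\varepsilon}$, where $\omega\le 9/4$ (OpenAI, 2026). To our knowledge, this is the best previous work bound for general CFL recognition in polylogarithmic parallel time.

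Our first result avoids the squaring. We use the table to guide a pruned search, in which the only large products have shape $N^3\times N$ by $N\times N$. Their exponent $\omega_3$ is below $4.2$. It also satisfies $\omega_3\le\omega+2$, so it is smaller than $2\omega$ unless $\omega=2$. Our second result replaces the table by a sparse matrix when the grammar is polynomially ambiguous. The padding exponent then matches that of Valiant's (1975) serial algorithm. Table 1 compares the bounds.

| Language class | Masking | Padding symbols | Looping layers | Reference |
|---|---|---|---|---|
| General CFLs | mixed / causal | $O(N^6)$ / $O(N^7)$ | $O(\log N)$ | Jerad et al. |
| General CFLs | causal | $O(N^{\omega_3+\varepsilon})$, hence $O(N^{4.2})$ | $O(\log N)$ | **Theorem 3.6** |
| Unambiguous CFLs | mixed / causal | $O(N^3)$ / $O(N^4)$ | $O(\log^2 N)$ | Jerad et al. |
| Polynomially ambiguous CFLs | causal | $O(N^{\omega+\varepsilon})$, hence $O(N^{2.25+\varepsilon})$ | $O(\log N)$ | **Theorem 4.1** |

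*Table 1. Resources sufficient for recognition. The constant $\varepsilon>0$ is arbitrary.*

## 2 Preliminaries

For a string $w=w_1\cdots w_N$, let $w_{(i,j]}=w_{i+1}\cdots w_j$. For a relation $R$, let $R(X)=\{v:(x,v)\in R\text{ for some }x\in X\}$. For a nilpotent matrix $M$, let $M^*=\sum_{t\ge0}M^t=(I-M)^{-1}$.

### 2.1 Context-free Grammars

We fix a grammar in Chomsky normal form, with rules $\mathrm A\to\mathrm{BC}$ and $\mathrm A\to a$ and start symbol $\mathrm S$. We assume that every nonterminal occurs in some parse tree. Our algorithms handle inputs of bounded length, including the empty string, by a finite table, so we may assume that $N$ is large.

A grammar is **polynomially ambiguous** if strings of length $N$ have $N^{O(1)}$ parse trees. The usual conversion to Chomsky normal form preserves this property. The corresponding class $\mathrm{PCFL}$ properly contains the class $\mathrm{UCFL}$ of unambiguous CFLs (Wich, 2001).

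### 2.2 Transformers

We use the model of Jerad et al. (2026). An **averaging hard-attention transformer** (AHAT) has fixed width, fixed rational weights, multi-pre-norm, logarithmic precision and no positional embedding. Its input consists of BOS, the string $w$, the padding symbols and EOS. It applies a preamble, then repeats a block of layers, then applies a tail and classifies at EOS. Appendix A gives details.

For real $\kappa\ge1$, the class $\mathrm{AHAT}^d_\kappa$ contains the languages recognized with strict causal masking, $O(\log^d N)$ repetitions and $O(N^\kappa)$ padding symbols. The class $\mathrm{MAHAT}^d_\kappa\supseteq\mathrm{AHAT}^d_\kappa$ also permits unmasked heads. In this notation, the main theorem of Jerad et al. is $\mathrm{CFL}\subseteq\mathrm{MAHAT}^1_6\subseteq\mathrm{AHAT}^1_7$.

### 2.3 Parallel Machines

We write our parsers for a variant of the parallel random-access machine (PRAM) in which concurrent writes are added.

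**Definition 2.1.** A **summation machine** runs one program in lockstep on processors $0,\dots,P-1$. Each has a fixed number of integer registers. Processor $p$ starts with $p$, $N$ and a code for $w_{p+1}$ (zero if $p\ge N$). The instructions are:

- local constants, addition, subtraction, multiplication, comparison, and integer division of a nonnegative integer by a positive one;
- the **keyed sum** $z(p)\leftarrow\sum_{p':\,y(p')=x(p)}v(p')$, for registers $x,y,v,z$;
- a jump conditioned on a register of processor 0, acceptance, and rejection.

The machine **decides $L$ with exponent $\kappa$** if there is an integer $c_0$ with the following property. Whenever $P\ge c_0(N+2)^\kappa$, the machine answers correctly within $c_0\log(N+2)$ steps, and no register exceeds $P^{c_0}$ in absolute value.

We store arrays with one entry per processor and compute addresses in mixed radix. A keyed sum can read from computed addresses, or add up arbitrary groups of entries. Surplus processors stay idle.

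**Lemma 2.2 (Simulation).** *If a summation machine decides $L$ with exponent $\kappa\ge1$, then $L\in\mathrm{AHAT}^1_{\kappa+\varepsilon}$ for every $\varepsilon>0$.*

Let $\omega_a$ be the infimum of those $\tau$ for which the product of an $m^a\times m$ matrix and an $m\times m$ matrix has tensor rank $O(m^\tau)$ over $\mathbb Q$. We use two known bounds.

- $\omega_3<4.2$ (Le Gall & Urrutia, 2018). Tensor rank is invariant under permuting the three dimensions.
- $\omega:=\omega_1\le9/4$ (OpenAI, 2026). This is stated over $\mathbb C$, and $\omega$ is invariant under field extensions (Bürgisser et al., 1997, Ch. 15).

**Lemma 2.3 (Matrix products).** *Let $a\in\{1,3\}$, $m=N+1$ and $\varepsilon>0$. After $O(\log N)$ steps of preprocessing, performed once, $O(N^{\omega_a+\varepsilon})$ processors can multiply integer matrices of shapes $m^a\times m$ and $m\times m$ in $O(1)$ steps. If the entries are polynomially bounded, so are all registers.*

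This adapts the constant-depth threshold circuits of Parekh et al. (2018). All proofs appear in Appendix B.

## 3 Parallel Recognition of CFLs

Each round of our parser doubles the length of the substrings it has decided. This schedule follows Valiant et al. (1983) and Chytil et al. (1991). The task is to perform a round in constant time with few processors.

### 3.1 Items and Bands

An **item** $(i,\mathrm A,j]$, where $0\le i<j\le N$, has **length** $j-i$. It is **realizable** if $\mathrm A$ derives $w_{(i,j]}$. There are $n=\Theta(N^2)$ items, which we name by integers of size $O(N^2)$.

We define an acyclic multigraph on the items. For each rule $\mathrm A\to\mathrm{BC}$ and all $i<k<j$, it has

- an edge from $(i,\mathrm B,k]$ to $(i,\mathrm A,j]$ if the **sibling** $(k,\mathrm C,j]$ is realizable;
- an edge from $(k,\mathrm C,j]$ to $(i,\mathrm A,j]$ if the sibling $(i,\mathrm B,k]$ is realizable.

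Let $\ell$ be a power of two. The **$\ell$-band** of an item of length $s$ is $\lfloor s/\ell\rfloor$. Let $E_\ell$ consist of the edges whose ends have the same $\ell$-band. Their siblings are shorter than $\ell$. Let $C_\ell$ be the reflexive transitive closure of $E_\ell$, and let $H_\ell[v,u]$ count the edges of $E_\ell$ from $u$ to $v$. In particular, $C_1$ is the identity relation and $H_1=0$.

Let $\mathrm{Seed}_\ell$ contain the items of length in $[\ell,2\ell)$ that follow in one step from a terminal rule or from two realizable items shorter than $\ell$.

**Lemma 3.1 (Doubling).**

*(a) The realizable items of length in $[\ell,2\ell)$ are exactly those in $C_\ell(\mathrm{Seed}_\ell)$.*

*(b) $H_{2\ell}^*=H_\ell^*+H_\ell^*(H_{2\ell}-H_\ell)H_\ell^*$, and $C_{2\ell}(X)=C_\ell(X)\cup C_\ell(E_{2\ell}(C_\ell(X)))$.*

*(c) Suppose the realizable items shorter than $\ell$ are known. In $O(1)$ steps, $O(N^{\omega+\varepsilon})$ processors can compute $\mathrm{Seed}_\ell$ or apply $H_\ell$ to one vector, and $O(N^{\omega_3+\varepsilon})$ processors can apply $H_\ell$ to $n$ vectors. The vectors have polynomially bounded integer entries.*

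We call an evaluation of $E_\ell(X)$ an **edge step**. By (c), we can afford one edge step for every item. It remains to evaluate $C_\ell(X)$ at nearly the same cost.

### 3.2 Parallel Parsing

The set $C_\ell(X)$ is the union of the sets $C_\ell(\{h\})$ over the sources $h\in X$. Scanning all of them is wasteful, because many sources may reach the same item. We instead propagate source labels through the graph. When some items receive too many labels, we find a much smaller set of sources that reaches all of them, compute its closure recursively, and exclude that closure from the search.

**Parameters.** Fix a large integer $e$ and put $c=3e$. Let $b$ be the least power of two with $b^{e^2}\ge2N$, and let $D=b^e$. Then $D=O(N^{1/e})$, $D^e\ge2N$ and $n<D^c$. *In an exponent of $b$, $D$ or $\beta$, the symbol $O(1)$ denotes an absolute constant.* All other constants may depend on $e$, $\varepsilon$ and the grammar.

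**Thinning.** Suppose that each item $v$ has an implicitly given set $\Lambda_v\subseteq X$. A **probe** takes $Y\subseteq X$ and returns $\{v:\Lambda_v\cap Y\ne\emptyset\}$. The next lemma is a constant-round form of the witness search of Alon & Naor (1996).

**Lemma 3.2 (Thinning).** *Let $\beta\in\{b,D\}$. The following can be done in $O(1)$ rounds, each consisting of at most $\beta^{31}$ parallel probes and $O(1)$ further steps on $n\beta^{O(1)}$ processors.*

*(a) List some of the sets $\Lambda_v$ completely, including all those of size at most $\beta^4$. Each list occupies $2\beta^{10}$ slots, some of which may be blank.*

*(b) Find $X'\subseteq X$ with $|X'|\le|X|/\beta$ that meets every unlisted $\Lambda_v$.*

*(c) Find an element of every nonempty $\Lambda_v$.*

**Guides.** Labels must reach their destinations in a constant number of moves. For $1<\ell\le2N$, let $\ell'$ be the largest power of $D$ strictly below $\ell$, and put
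$$G_\ell=C_{\ell'}\cup E_\ell .$$
This relation is reflexive and contained in $C_\ell$. An **$\ell$-route** from $h$ to $v$ is a list of at most $2\ell/\ell'\le2D$ items that starts at $h$, ends at $v$, and has consecutive entries related by $G_\ell$.

**Lemma 3.3 (Guides).** *Suppose an $\ell$-route from $h$ to each $v\in C_\ell(\{h\})$ is given. In $O(1)$ steps, $nD^{O(1)}$ processors can compute the adjacency lists of a reflexive relation $S_{\ell,h}\subseteq C_\ell$ of out-degree at most $D^4$, with the following property. Every $v\in C_\ell(\{h\})$ is reached from $h$ by $2c$ moves that alternate between $G_\ell$ and $S_{\ell,h}$, starting with $G_\ell$.*

*Proof intuition.* Few items lie on many routes. After the last such item on a route, one $G_\ell$-move leads to an item that lies on few routes, and this item can point directly to their endpoints. We then repeat the construction with the frequent items as destinations.

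**Algorithm 1.** $\mathrm{Closure}(\ell,X)$

1. If $\ell=1$ or $X=\emptyset$, return $X$.
2. Set $Z\leftarrow\emptyset$, and $\Lambda_v\leftarrow\{v\}\cap X$ for every item $v$.
3. For $t=1,\dots,2c$:
   - (i) Let $R_h=G_\ell$ if $t$ is odd and $R_h=S_{\ell,h}$ if $t$ is even. Define, implicitly, $\Lambda'_v=\{h:\ h\in\Lambda_x\text{ and }(x,v)\in R_h\text{ for some }x\}$.
   - (ii) Apply Lemma 3.2(a,b) with $\beta=b$ to the sets $\Lambda'_v$, obtaining $X'$.
   - (iii) Set $Z\leftarrow Z\cup\mathrm{Closure}(\ell,X')$.
   - (iv) Set $\Lambda_v\leftarrow\emptyset$ for $v\in Z$, and $\Lambda_v\leftarrow\Lambda'_v$ for $v\notin Z$.
4. Return $Z\cup\{v:\Lambda_v\ne\emptyset\}$.

**Lemma 3.4 (Correctness).** *Every set copied in step 3(iv) was listed in step 3(ii), and Algorithm 1 returns $C_\ell(X)$.*

The parser uses the guides at scale $\ell$ to build those at scale $2\ell$.

**Algorithm 2.** $\mathrm{Recognize}(w)$

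1. For $\ell=1,2,4,\dots$, while $\ell\le N$:
   - (i) Mark the items of $\mathrm{Closure}(\ell,\mathrm{Seed}_\ell)$ as realizable.
   - (ii) For all items $h$ in parallel, compute $X_1=\mathrm{Closure}(\ell,\{h\})$, $X_2=E_{2\ell}(X_1)$ and $X_3=\mathrm{Closure}(\ell,X_2)$.
   - (iii) For all $h$ in parallel, store a $2\ell$-route from $h$ to each item of $X_1\cup X_3$, and build $S_{2\ell,h}$.
2. Accept if and only if $(0,\mathrm S,N]$ is marked.

**Lemma 3.5 (Parallel runtime).** *Algorithm 2 decides the language of the grammar. Each of its $\lfloor\log_2N\rfloor+1$ rounds takes $O(1)$ steps on $N^{\omega_3+\varepsilon}D^{O(1)}$ processors, with polynomially bounded registers.*

*Proof intuition.* A closure call at scale $\ell$ opens at most $b^{31}$ simultaneous calls at scale $\ell'$. Scales are nested at most $e$ deep, so the total overhead is $b^{31e}=D^{31}$. This is why we use two bases. The edge steps of all open calls are batched.

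### 3.3 Implementing the Algorithm on AHATs

**Theorem 3.6.** *For every $\varepsilon>0$, $\mathrm{CFL}\subseteq\mathrm{AHAT}^1_{\omega_3+\varepsilon}$. In particular,*
$$\mathrm{CFL}\subseteq\mathrm{AHAT}^1_{4.2}.$$

*Proof.* Apply Lemma 3.5 with $\varepsilon/3$, and choose $e$ so large that its factor $D^{O(1)}$ is $O(N^{\varepsilon/3})$. Computing $b$ by repeated doubling and preprocessing for Lemma 2.3 take $O(\log N)$ steps. The machine therefore has exponent $\omega_3+2\varepsilon/3$. Now apply Lemma 2.2 with $\varepsilon/3$. The last claim follows from $\omega_3<4.2$. ∎

With schoolbook matrix multiplication, the same proof gives $\mathrm{CFL}\subseteq\mathrm{AHAT}^1_{5+\varepsilon}$.

## 4 Parallel Recognition of Polynomially Ambiguous CFLs

Algorithm 2 stores a separate guide for every source. When ambiguity is polynomial, one sparse matrix serves all sources.

**Theorem 4.1.** *For every $\varepsilon>0$, $\mathrm{UCFL}\subseteq\mathrm{PCFL}\subseteq\mathrm{AHAT}^1_{\omega+\varepsilon}\subseteq\mathrm{AHAT}^1_{9/4+\varepsilon}$.*

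### 4.1 Parsing Polynomially Ambiguous CFLs

Polynomial ambiguity lets us count paths exactly.

**Lemma 4.2.** *If the grammar is polynomially ambiguous, the row sums of all the matrices $H_\ell^*$ are bounded by one polynomial in $N$.*

We group items by their path counts, in the manner of a heavy-path decomposition (Sleator & Tarjan, 1983).

**Lemma 4.3 (Sparse inverse).** *Let $M$ be a nonnegative integer matrix with $M^D=0$. Suppose that every entry of $\sigma=M^*\mathbf 1$ is below $D^{c_1}$, where $c_1$ is an integer. Let $\Pi_t$ project onto the coordinates $v$ with $D^t\le\sigma_v<D^{t+1}$, and put $Q=\sum_{t<c_1}\Pi_tM^*\Pi_t$. Then each row of $Q$ has at most $D^2$ nonzero entries, and*
$$M^*=\sum_{t<c_1}\bigl(I-Q(I-M)\bigr)^t\,Q. \tag{1}$$

### 4.2 Polynomially Ambiguous CFLs on Transformers

*Proof intuition for Theorem 4.1.* Equation (1) applies a closure in a constant number of steps once $Q$ is known. Conversely, since $Q$ is sparse, it can be recovered by applying the closure to a few vectors. Lemma 3.1(b) applies the closure at scale $2\ell$ through a constant number of closures at scale $\ell$. We can therefore rebuild $Q$ at each doubling in constant time. This removes the inner logarithmic loop used by Chytil et al. (1991) and Jerad et al. (2026).

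## 5 Discussion

**Transformers and parallel parsing.** An exclusive-read, exclusive-write PRAM performs a keyed sum in $O(\log N)$ time by sorting (Cole, 1988) and segmented prefix sums. Our parsers therefore run deterministically on that model in $O(\log^2N)$ time, with $O(N^{4.2})$ processors for CFL and $O(N^{\omega+\varepsilon})$ for PCFL.

Lemma 2.2 is a quantitative relative of the circuit simulations of Merrill & Sabharwal (2025b), from whom we take the layout of one block of padding per time step. Sanford et al. (2024) relate transformers to massively parallel computation, but allow the width to grow.

**Reachability.** Section 3.2 draws on ideas from graph algorithms, and we claim no priority for its graph-theoretic steps in isolation. Italiano (1986) prunes stored search trees at vertices already reached. Cohen (1997) uses random priorities so that few sources visit each vertex. Kogan & Parter (2026) solve single-source reachability in polylogarithmic depth with $\tilde O(T^{\omega/2})$ randomized work, where $T$ is the size of the transitive closure. Here $T$ can be $\Theta(N^4)$, so their bound gives the exponent $2\omega$.

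**Limitations.** Our constants are very large, and the results concern expressivity rather than training. Algorithm 2 stores a route for up to $\Theta(N^4)$ pairs, so better matrix multiplication cannot bring its exponent below 4. We prove no lower bound on padding. We also do not improve the $O(N^2)$ bound of Jerad et al. for unambiguous linear CFLs.

## 6 Conclusion

Causally masked transformers with logarithmic looping recognize all CFLs with $O(N^{4.2})$ padding, and all polynomially ambiguous CFLs with $O(N^{2.25+\varepsilon})$ padding. Whether general CFLs admit a padding exponent below 4 at logarithmic depth remains open.

## Appendix A. Transformer Models: Details

**Sublayers.** Under multi-pre-norm, a sublayer reads the layer-norms of a fixed number of linear images of the residual stream, and adds its output to the stream. Layer-norm subtracts the mean and scales to unit length. It sends $0$ to $0$.

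A feedforward sublayer is a ReLU network. An attention head at position $i$ averages the values at those positions $j<i$ that maximize a dot-product score. BOS has position $0$ and receives zero from attention. The embedding provides a constant coordinate $1$ and an indicator for each symbol.

**Precision.** Let $\bar N$ be the padded length. Each linear map, normalization, score and average is evaluated and then rounded to $O(\log\bar N)$ fractional bits. We describe the construction in exact arithmetic and treat rounding in Appendix B.4.

We use six constant-depth gadgets. Each writes to fresh slots that start at zero.

**Hashes and flags.** By normalizing $(x,y,x,y,-x,-y,-x,-y)$, a sublayer can read
$$\nu(x,y)=(x,y)/\sqrt{x^2+y^2}$$
for any linear forms $x,y$ in the stream. Taking $y=0$ gives the sign of $x$. The vector $\phi(z)=\nu(z,1)$ is the layer-norm hash of Merrill & Sabharwal (2024). By scale invariance, $\phi(z)$ yields $\phi(z+r)$ for any rational constant $r$. For integers, $z<z'$ holds exactly when the first coordinate of $\phi(z')-\phi(z+\frac12)$ is positive.

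A **flag** is a slot with value $0$ or $1$. ReLU networks compute Boolean functions of flags. They also multiply any $x\in[-1,1]$ by a flag $f$, since
$$fx=\mathrm{ReLU}(x+f-1)-\mathrm{ReLU}(-x+f-1).$$
A feedforward write can thus be switched off by a flag. We switch off all such writes at BOS.

**Prefix counts.** Uniform attention at position $i\ge1$ gives $\#f/i$, where $\#f$ counts the earlier positions with flag $f$. The BOS flag gives $1/i$. We therefore obtain the sign of an affine form in such counts, and the hash of a ratio of two such forms with positive denominator. We also obtain $\phi(i)=\nu(1,1/i)$.

**Small numbers.** From $\nu(1,\delta)$ we compute $g(\delta)=1-(1+\delta^2)^{-1/2}$. For $0<\delta\le1$ we have $\delta^2/4\le g(\delta)\le\delta^2/2$. The $d$-fold iterate thus satisfies
$$(\delta/4)^{2^d}\le g^{(d)}(\delta)\le\delta^{2^d}. \tag{2}$$

**Lookup.** Suppose that each earlier position flagged as *eligible* holds the hashes of a key of $m$ integers in $[0,i]$. Position $i$ holds the hashes of a query of $m$ rationals in $[0,i]$ with denominators at most $i$. BOS is never eligible, and its key and value slots are zero. One head then returns the average value over the eligible positions whose key equals the query. It returns zero if there is no match, or if position $i$ is switched off.

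To see this, use $1-\cos\theta\ge\frac12\sin^2\theta$. For unequal entries $z,z'$ it gives
$$1-\langle\phi(z),\phi(z')\rangle\ge\frac{(z-z')^2}{2(1+z^2)(1+z'^2)}\ge\frac1{8i^6}.$$
Put $\eta_i=g^{(3)}(1/i)\in[(4i)^{-8},\,i^{-8}/128]$. The query can read $1-\eta_i$ as the first coordinate of $\nu(1,g^{(2)}(1/i))$.

Score a position other than BOS by the sum of the $m$ inner products, minus $2m$ if it is ineligible. Score BOS by $m-\eta_i$, plus $2$ if position $i$ is switched off. This is a dot-product score. Matches score $m$, and every other position after BOS scores at most $m-1/(8i^6)$. The claim follows. Including the eligibility flag among the values returns a flag *found*.

**Snapping.** Given $\phi(z)$ for an integer $0\le z<i$, look it up among the positions $j\ge1$, with key and value $\phi(j)$. If nothing is found, output $\phi(0)$. In exact arithmetic this changes nothing. Under rounding, it gives equal integers identical representations.

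**Keyed counts.** Each eligible position snaps its key and looks it up. It sets a flag *first* if it finds nothing. Suppose a later query has $s$ matches. The average $x$ of *first* over the matches is $1/s$ if $s>0$, and $0$ otherwise. If $f$ is the flag *found*, then $\nu(f,x+1-f)=\phi(s)$ in both cases.

## Appendix B. Proofs

### B.1 Matrix Products

**Proof of Lemma 2.3.** Choose $\tau\in(\omega_a,\omega_a+\varepsilon)$ and $q\ge2$ such that the product of shapes $q^a\times q$ and $q\times q$ has rank $r\le q^\tau$. Necessarily $r\ge q^{a+1}$. Clearing denominators gives integer matrices $U,V,W$ and an integer $\lambda\ge1$ with
$$\lambda\operatorname{vec}(XY)=W\bigl(U\operatorname{vec}X\odot V\operatorname{vec}Y\bigr),$$
where $\odot$ is the entrywise product. The same identity holds for shapes $q^{ad}\times q^d$ and $q^d\times q^d$, with $\lambda^d,U^{\otimes d},V^{\otimes d},W^{\otimes d}$. Here an entry is indexed by $d$ pairs, each consisting of a row digit and a column digit.

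Fix an integer $s\ge1$ with $\tau(1+1/s)\le\omega_a+\varepsilon$. Let $t$ be least with $q^{st}\ge m$, put $d=st$, and extend the matrices by zeros.

In preprocessing, compute $t$, the required powers, and the tables $U^{\otimes t},V^{\otimes t},W^{\otimes t}$. Each table has at most $r^{2t}$ entries. An entry is a product of $t$ constants selected by the digits of its index, so one processor computes it in $O(t)=O(\log N)$ steps.

To apply $U^{\otimes d}=(U^{\otimes t})^{\otimes s}$, regard the vector as an array with $s$ axes and apply $U^{\otimes t}$ along each axis in turn. Treat $V$ and $W$ in the same way. Every intermediate array has at most $r^{st}$ entries, and each entry is a sum of at most $r^t$ products. With one processor per product, an axis takes $O(1)$ steps, including the address arithmetic. The number of processors is $r^{t(s+1)}=O(m^{\tau(1+1/s)})$.

Finally divide by $\lambda^d$, treating signs separately. Magnitudes grow by factors $2^{O(d)}=m^{O(1)}$, apart from the single entrywise product. ∎

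### B.2 Parallel Parsing

**Proof of Lemma 3.1.** (a) Seeds are realizable. An edge of $E_\ell$ from a realizable item leads to a realizable item in the same band.

Conversely, take a parse tree of an item of length in $[\ell,2\ell)$. Descend to a child of length at least $\ell$ for as long as one exists. The descent stays in band 1 and stops at a seed. Reversing it gives an $E_\ell$-path.

(b) A $2\ell$-band is the union of two consecutive $\ell$-bands, and length increases along edges. An $E_{2\ell}$-path therefore contains at most one edge outside $E_\ell$. Both identities follow by splitting the path at that edge.

(c) Let $R_{\mathrm A}[i,j]$ indicate that $(i,\mathrm A,j]$ is realizable and shorter than $\ell$. The seeds can be read from the input and the products $R_{\mathrm B}R_{\mathrm C}$.

View a vector $x$ as a family of strictly upper triangular matrices $x_{\mathrm A}$, and define
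$$(Kx)_{\mathrm A}=\sum_{\mathrm A\to\mathrm{BC}}(x_{\mathrm B}R_{\mathrm C}+R_{\mathrm B}x_{\mathrm C}).$$
The matrix $K$ counts the edges whose sibling is shorter than $\ell$. Such an edge raises the band by $0$ or $1$. Hence $H_\ell=P_0KP_0+P_1KP_1$, where $P_0$ and $P_1$ project onto the even and the odd bands.

One vector thus needs $O(1)$ square products. For $n$ vectors, stack the matrices $x_{\mathrm B}$, and separately the transposes of the matrices $x_{\mathrm C}$. This gives $O(1)$ products of shapes $(N+1)^3\times(N+1)$ and $(N+1)\times(N+1)$. Apply Lemma 2.3. ∎

**Proof of Lemma 3.2.** Put $c'=3e^2$. The number of items and all item names are below $\beta^{c'}$. Since $N$ is large, $\beta$ is large in terms of $c'$.

Let $\mathcal P$ be the set of primes in $[\beta^{10},2\beta^{10}]$, found by parallel trial division. Chebyshev's estimates give $|\mathcal P|=\Omega(\beta^{10}/\log\beta)$. The difference of two distinct names has at most $c'$ prime factors in $\mathcal P$. Consequently:

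$(\ast)$ For any set of at most $\beta^4$ items, reduction modulo $p$ is injective for all but $c'\beta^8\le|\mathcal P|/\beta$ of the primes $p\in\mathcal P$.

(a) For each $p\in\mathcal P$, each residue modulo $p$, each of the $c'$ base-$\beta$ digit positions and each digit value, probe the elements of $X$ having that residue and that digit. The answers show whether a residue class contains zero, one or several elements of $\Lambda_v$. Indeed, it contains several exactly when two values occur at some digit position. If it contains one, the answers spell out that element.

Call $\Lambda_v$ listed if, for some $p$, no class contains several of its elements. Take the least such $p$ and store each element in the slot given by its residue. By $(\ast)$, every set of size at most $\beta^4$ is listed.

(b) Choose $p\in\mathcal P$ uniformly, and then choose $\alpha,\alpha'$ uniformly and independently modulo $p$. Put
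$$Y=\{h\in X:(\alpha h+\alpha')\bmod p<p/\beta^3\}.$$
Each element belongs to $Y$ with probability between $\beta^{-3}$ and $2\beta^{-3}$. By Markov's inequality, $|Y|>|X|/\beta^2$ has probability at most $2/\beta$. In that event, replace $Y$ by $\emptyset$.

Fix $\beta^4$ elements of an unlisted set. If they are distinct modulo $p$, their memberships before the replacement are pairwise independent, with expected sum at least $\beta$. By Chebyshev's inequality, none is chosen with probability at most $1/\beta$. Together with $(\ast)$, this shows that the final $Y$ misses the set with probability at most $4/\beta$.

For any collection of unlisted sets, some triple $(p,\alpha,\alpha')$ therefore misses at most a fraction $4/\beta\le\beta^{-1/2}$ of them. There are at most $4\beta^{30}$ triples. Probe all their sets $Y$, choose one that misses the fewest, and repeat on the sets still missed. After $2c'$ rounds none remains. The union $X'$ of the chosen sets has size at most $2c'|X|/\beta^2\le|X|/\beta$.

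(c) Iterate (a) and (b), each time replacing $X$ by $X'$ and $\Lambda_v$ by $\Lambda_v\cap X'$. The resulting chain of sets reaches $\emptyset$ within $c'$ iterations. The last nonempty intersection of $\Lambda_v$ with this chain is missed by the next set, so it is listed. Take its first element.

All counts are keyed sums. Each minimum is over $\beta^{O(1)}$ candidates and is found by comparing all pairs. ∎

**Proof of Lemma 3.3.** Put $V_0=C_\ell(\{h\})$. Let $V_{t+1}$ contain the items that occur at least $2D^2$ times in total on the routes to the members of $V_t$. These items lie in $V_0$, so they have routes too. A route has at most $2D$ entries, so $|V_{t+1}|\le|V_t|/D$. Hence $V_c=\emptyset$.

Start $S_{\ell,h}$ as the identity relation. For each $t<c$ and each $v\in V_t\setminus(V_{t+1}\cup\{h\})$, find the last entry of the route to $v$ that lies in $V_{t+1}\cup\{h\}$. Let $y$ be the next entry, and add $(y,v)$ to $S_{\ell,h}$. This pair belongs to $C_\ell$.

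Since $y\notin V_{t+1}$, it receives fewer than $2D^2$ pairs at level $t$. The out-degree is thus at most $2cD^2\le D^4$. By construction and reflexivity,
$$V_t\cup\{h\}\subseteq S_{\ell,h}\bigl(G_\ell(V_{t+1}\cup\{h\})\bigr).$$
Applying this for $t=c-1,\dots,0$ gives the required moves.

Each level takes $O(1)$ steps with $D^{O(1)}$ processors per route. At most $(c+1)n$ pairs are produced. To arrange them into adjacency lists, apply Lemma 3.2(a) with $\beta=D$. Each probe is a keyed sum over these pairs. ∎

**Proof of Lemma 3.4.** We use induction on $\ell$, and then on $|X|$. The cases in step 1 are immediate.

We first explain how to answer a probe $Y$. For odd $t$, the answer is $G_\ell(\{x:\Lambda_x\cap Y\ne\emptyset\})$. It takes one edge step and one call of Algorithm 1 at scale $\ell'$, which is correct by induction. For even $t$, enumerate the triples $(x,h,v)$ with $h$ in the list $\Lambda_x$ and $v$ in the adjacency list of $x$ in $S_{\ell,h}$. These occupy $nD^{O(1)}$ slots, and a keyed sum over those with $h\in Y$ gives the answer.

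By induction on $|X|$, the recursive call in step 3(iii) returns $C_\ell(X')$. Hence $Z\subseteq C_\ell(X)$ and $C_\ell(Z)=Z$ throughout. Both kinds of moves lie in $C_\ell$, so $h\in\Lambda'_v$ implies $h\in X$ and $(h,v)\in C_\ell$. The output is therefore contained in $C_\ell(X)$.

If $\Lambda'_v$ is unlisted, it meets $X'$, so $v\in C_\ell(X')\subseteq Z$. Thus step 3(iv) copies only listed sets.

Finally, let $h\in X$ and $(h,v)\in C_\ell$, and suppose that $v$ is outside the final $Z$. Lemma 3.3 gives alternating moves $h=v_0,v_1,\dots,v_{2c}=v$. Every $v_t$ reaches $v$, and $Z$ is closed and only grows, so no $v_t$ ever enters $Z$. By induction on $t$, we have $h\in\Lambda_{v_t}$ after iteration $t$. Hence $v$ is returned. ∎

**Proof of Lemma 3.5.** *Invariant.* Before round $\ell$, the marked items are exactly the realizable items shorter than $\ell$. Routes and guides are stored for all scales $2,4,\dots,\ell$. This is vacuous for $\ell=1$.

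By Lemmas 3.1(a) and 3.4, step (i) extends the marking to all lengths below $2\ell$. Edge steps for $E_{2\ell}$ then become available. By Lemma 3.1(b), $X_1\cup X_3=C_{2\ell}(\{h\})$.

*Routes.* Every pair $(x,y)\in C_\ell$ has a known list from $x$ to $y$ that follows $G_{2\ell}$ and has at most half the length allowed for a $2\ell$-route:

- If $\ell$ is a power of $D$, including $\ell=1$, then $(2\ell)'=\ell$. Use the two-entry list $x,y$.
- Otherwise $(2\ell)'=\ell'$ and $G_\ell\subseteq G_{2\ell}$. Use the stored $\ell$-route.

This handles $v\in X_1$. For the remaining items, use Lemma 3.2(c) with $\beta=b$ twice. First find, for each $v\in X_3$, some $y\in X_2$ with $(y,v)\in C_\ell$. Here a probe is a call of Algorithm 1. Then find, for each $y\in X_2$, some $x\in X_1$ with $(x,y)\in E_{2\ell}$. Here a probe is an edge step.

Concatenating the lists for $(h,x)$ and $(y,v)$ gives a $2\ell$-route. Lemma 3.3 now supplies the guides. The invariant follows, and it implies that the final answer is correct.

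*Time complexity.* Within one scale, Algorithm 1 has recursion depth at most $3e^2$, because $|X'|\le|X|/b$. Each invocation makes $2c$ recursive calls, one after another, and $O(1)$ rounds of probes. Since $\ell\le D^e$, the chain $\ell,\ell',\ell'',\dots$ reaches $1$ within $e$ steps.

The whole recursion therefore unrolls into a constant number of instructions and registers. We give all calls at one scale the same schedule, letting calls that finish early idle. Parallel calls then run in lockstep.

*Space complexity.* A call at scale $\ell$ has at most $b^{31}$ calls at scale $\ell'$ open at once. Including the sources $h$ and the witness search, at most
$$O\bigl(nb^{31(e+1)}\bigr)=O\bigl(nD^{62}\bigr)$$
calls are open at any time. Apart from edge steps, each uses $nD^{O(1)}$ processors. The routes and guides of all scales occupy $n^2D^{O(1)}$ entries, since $\log N=O(D)$.

Simultaneous edge steps have the same scale and form $D^{O(1)}$ batches of $n$ sets. By Lemma 3.1(c), they use $N^{\omega_3+\varepsilon}D^{O(1)}$ processors. This bound covers all other costs, because $\omega_3\ge4$. Outside Lemma 2.3, registers hold only bits, indices and counts. ∎

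### B.3 Polynomially Ambiguous CFLs

**Proof of Lemma 4.2.** For each nonterminal $\mathrm A$, fix derivations $\mathrm S\Rightarrow^*x_{\mathrm A}\mathrm Az_{\mathrm A}$ and $\mathrm A\Rightarrow^*y_{\mathrm A}$, where $x_{\mathrm A},y_{\mathrm A},z_{\mathrm A}$ are terminal strings. Also fix one parse tree for each realizable item.

Take a path from $(p,\mathrm B,q]$ to $(i,\mathrm A,j]$. Attaching the fixed trees of its siblings, and the fixed derivations at its two ends, gives a parse tree of
$$x_{\mathrm A}\,w_{(i,p]}\,y_{\mathrm B}\,w_{(q,j]}\,z_{\mathrm A}.$$
In Chomsky normal form, distinct nonterminal nodes have distinct spans. The two ends of the path can therefore be located in this tree, and the branch between them determines the path. So distinct paths with these ends give distinct parse trees of one string of length at most $N+O(1)$.

Every entry of $H_\ell^*$ is thus polynomially bounded, and each row has $n$ entries. ∎

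**Proof of Lemma 4.3.** Regard $M[v,u]$ as a number of arcs from $v$ to $u$. Then $\sigma_v\ge1$ counts the paths starting at $v$, and $\sigma=\mathbf 1+M\sigma$. Hence the *class* $\lfloor\log_D\sigma_v\rfloor$ never increases along an arc.

Write $M=F+J$, where $F$ contains the arcs within a class and $J$ those that lower the class. A path whose ends have the same class stays in that class, so $Q=F^*$.

Let $v$ have class $t$. No maximal $F$-path from $v$ is a prefix of another. Each is a prefix of at least $D^t$ of the $\sigma_v<D^{t+1}$ paths from $v$. There are thus fewer than $D$ maximal $F$-paths from $v$. Each has at most $D$ vertices, because $M^D=0$. This proves the bound on the rows of $Q$.

Next, $Q(I-M)=I-QJ$. The matrix $QJ$ strictly lowers the class, so $(QJ)^{c_1}=0$. Therefore
$$M^*=(I-QJ)^{-1}Q=\sum_{t<c_1}(QJ)^tQ,$$
which is (1). ∎

**Proof of Theorem 4.1.** Keep $D$ and $\ell'$ from Section 3.2. For $\ell>1$, put $M_\ell=H_{\ell'}^*(H_\ell-H_{\ell'})$. This is a nonnegative integer matrix. Its nonzero entries join items in the same $\ell$-band, and the row item has a strictly higher $\ell'$-band. Since $\ell/\ell'\le D$, we have $M_\ell^D=0$.

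The factorization $I-H_\ell=(I-H_{\ell'})(I-M_\ell)$ gives
$$H_\ell^*=M_\ell^*H_{\ell'}^*,\qquad M_\ell^*=H_\ell^*(I-H_{\ell'}). \tag{3}$$
In particular, $M_\ell^*\le H_\ell^*$ entrywise. By Lemma 4.2, Lemma 4.3 applies with a constant $c_1$. Call the resulting matrix $Q_\ell$.

*Invariant.* Before round $\ell$, we know the realizable items shorter than $\ell$, and we have lists of the nonzero entries in each row of $Q_2,Q_4,\dots,Q_\ell$.

*Applying $H_\ell^*$.* We have $H_1^*=I$. For $\ell>1$, equations (1) and (3) reduce an application of $H_\ell^*$ to a constant number of successive applications of $Q_\ell$, $H_\ell$, $H_{\ell'}$ and $H_{\ell'}^*$. The recursion has depth at most $e$. By Lemma 3.1(c), it takes $O(1)$ steps on $N^{\omega+\varepsilon/3}D^{O(1)}$ processors.

*One round.* Apply $H_\ell^*$ to the indicator of $\mathrm{Seed}_\ell$. By Lemma 3.1(a), the positive entries are the realizable items of length in $[\ell,2\ell)$. We can now apply $H_{2\ell}$, hence $H_{2\ell}^*$ by Lemma 3.1(b), and hence $M_{2\ell}^*$ by (3). None of this uses $Q_{2\ell}$.

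Compute $M_{2\ell}^*\mathbf 1$ and the projections $\Pi_t$. The definition of $Q_{2\ell}$ now lets us apply it to a vector in $O(1)$ steps. Since it is nonnegative, applying it to the indicator of $Y$ answers the probe $Y$ for the supports of its rows.

These supports have size at most $D^2$, so Lemma 3.2(a) with $\beta=D$ lists them all. Every listed element is isolated by some probe, and the numerical answer to that probe is the corresponding matrix entry. This restores the invariant.

*Resource accounting.* Each round takes $O(1)$ steps on $N^{\omega+\varepsilon/3}D^{O(1)}$ processors. The only input-dependent data carried between rounds are the marked items and the polynomially bounded matrices $Q_\ell$. Within a round we apply a constant number of polynomially bounded matrices in succession, so registers remain polynomially bounded.

After $O(\log N)$ rounds we inspect $(0,\mathrm S,N]$. Choose $e$ so that $D^{O(1)}=O(N^{\varepsilon/3})$, and apply Lemma 2.2 with $\varepsilon/3$. ∎

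### B.4 Simulating Summation Machines on Transformers

**Proof of Lemma 2.2.** Choose $h=2^d$ with $6/h\le\varepsilon$. Put $k=\lceil\kappa h\rceil$ and $K=k+4$. The transformer will compute a base $\beta$ with
$$\beta_0(N+1)^{1/h}\le\beta\le128\,\beta_0(N+1)^{1/h}, \tag{4}$$
where $\beta_0$ is a sufficiently large integer constant. We simulate $P=\beta^k$ processors, which is enough for Definition 2.1. We first reduce all instructions to counting, and then implement counting by attention.

**Counting machines.** A *counting machine* has $\beta^K$ cells. The state of a cell is a fixed number of digits in $[0,\beta)$. Cell $a$ starts with the $K$ digits of $a$, a nonzero code for $w_{a+1}$ if $a<N$, and zeros otherwise.

A *selector* outputs a tuple of digits, each of which is a copy of an input digit or a constant below $\beta_0$. Its choices depend only on comparisons among the input digits and these constants.

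The machine has three selectors: *key*, *query* and *update*. The first two take a cell's state. In one step, each cell counts the cells whose key equals its query, and then applies *update* to its state and the $K$ digits of the count. We will ensure that all counts are below $\beta^K$. The machine accepts by setting a designated digit to $1$.

**Reduction to counting.** One digit serves as a program counter, so successive steps can use different selectors. A cell *offers* a key by prefixing it with $1$, and otherwise uses the prefix $0$. All queries have prefix $1$.

Write a cell as $(p,y_1,y_2,y_3,y_4)$, where $p$ consists of the $k$ low digits of its index. All cells with the same $p$ keep a copy of the registers of processor $p$. One count gives $N$, and one count per alphabet symbol distributes the input codes among the copies.

Each cell can obtain the product or sum of two of its digits, or the complement of one, by using the operands as its query. For this, the cells with $p=0$ offer keys as follows.

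| Resulting count | Key | Offered when |
|---|---|---|
| $y_1y_2$ | $(y_1,y_2)$ | $y_3<y_1$ and $y_4<y_2$ |
| $y_1+y_2$ | $(y_1,y_2)$ | ($y_4=0$ and $y_3<y_1$) or ($y_4=1$ and $y_3<y_2$) |
| $\beta-1-y_1$ | $y_1$ | $y_2>y_1$ and $y_3=y_4=0$ |

Store registers modulo $\beta^m$, where the constant $m$ is large enough that all values compared below have absolute value less than $\beta^{m-1}$. Schoolbook arithmetic gives addition, negation and multiplication in $O(1)$ steps. A value is negative exactly when its top digit is nonzero, which gives comparison.

In long division by $z$, the quotient digit at place $t$ is the number of $y_1\in[1,\beta)$ for which $y_1\beta^tz$ is at most the current remainder. Cell $(p,y_1,0,0,0)$ performs this test and offers $p$ if it succeeds. One count then yields the digit.

For a keyed sum, treat each digit place $t$ in turn. Cell $(p',y_1,0,0,0)$ offers the key $y(p')$ if $y_1$ is less than digit $t$ of $v(p')$. The query $x(p)$ then returns the sum of these digits over all matching processors. Combining the $m$ counts with weights $\beta^t$, modulo $\beta^m$, gives the result. A keyed sum also broadcasts the condition of a jump.

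The last cell never offers a key, so all counts are below $\beta^K$. We obtain a counting machine that decides $L$ within $T=O(\log(N+2))$ steps and idles afterwards. The size of its program does not depend on $\beta_0$, so we can choose $\beta_0$ to exceed all the constants it uses.

**Preamble: choosing the base.** Each padding position obtains $M=N+1$ as a prefix count. Call the first $2\beta_0M$ padding positions the *warm-up*. They identify themselves by a sign test.

Warm-up position number $t\ge1$ reads $\delta=(1+t^2)^{-1/2}$ and $\mu=(1+M^2)^{-1/2}$ from $\phi(t)$ and $\phi(M)$. It marks itself if
$$g^{(d)}(\delta)>\gamma\mu,\qquad\text{where }\gamma=\tfrac12(16\beta_0)^{-h}.$$
By (2), $(8t)^{-h}\le g^{(d)}(\delta)\le t^{-h}$. Also $1/(2M)\le\mu\le1/M$. The left side of the test is therefore at least $2\gamma\mu$ when $t\le2\beta_0M^{1/h}$, and at most $\gamma\mu/2$ when $t\ge128\beta_0M^{1/h}$.

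Let $\beta$ be the number of marked positions. It satisfies (4), and every position after the warm-up has it as a prefix count.

**Preamble: decoding addresses.** The remaining padding is the *workspace*. Its positions have indices $a=0,1,\dots$, available as prefix counts. We extract digits by counting multiples, following the division gadget of Merrill & Sabharwal (2025a).

Let the flag $f_t(a)$ state that $\beta^t$ divides $a+1$, and let it be zero outside the workspace. Its prefix count is $u_t(a)=\lfloor a/\beta^t\rfloor$. The flag $f_0$ holds throughout the workspace. The flag $f_{t+1}(a)$ holds exactly when $f_t(a)$ holds and $(u_t(a)+1)/\beta$ is an integer. We test the latter by looking up this ratio among the position hashes.

Digit $t$ of $a$ is the number of $a'<a$ that have flag $f_t$ and satisfy $u_{t+1}(a')=u_{t+1}(a)$. This is a keyed count. In constant depth, each workspace position thus obtains snapped hashes of its $K$ low digits and of its *block number* $\tau=u_K(a)$.

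Position $a$ will hold the state of cell $a\bmod\beta^K$ at time $\tau$, with one hash per digit. The positions of block 0 look up input position $a+1$ and form their initial states. They compute snapped keys $(\tau,\mathit{key})$ and the corresponding flags *first*. They then set a flag *done*.

**Loop body.** Each workspace position that is not done looks up its predecessor among the done positions. The predecessor has block number $\tau-1$ and the same low digits. If it is found, the position is *active* for this iteration and does the following.

1. It applies *query* to the retrieved state.
2. It makes a keyed count of $(\tau-1,\mathit{query})$ among the done positions.
3. It retrieves the digits of the count from the workspace position whose index equals that count. This position lies in block 0.
4. It applies *update* and snaps the new state.
5. It computes and snaps its key $(\tau,\mathit{key})$, determines its flag *first* among the active positions, and sets *done*.

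Selectors are implemented by hash comparisons and flag-controlled copies. Positions that are not active switch off these five steps, and done positions also switch off the predecessor lookup. Each position therefore changes in at most one iteration, and no slot needs to be erased.

All of block $\tau-1$ precedes block $\tau$, so causal masking hides nothing that is needed. By induction, exactly block $\tau$ is active in iteration $\tau$, and it receives the states at time $\tau$. A final incomplete block causes no difficulty, since no later block depends on it.

**Tail.** EOS makes a lookup, with a constant key, among the done positions whose acceptance digit is $1$. The classifier accepts exactly when the flag *found* is set.

**Rounding.** We check, by induction over the sublayers, that $C\log\bar N$ fractional bits suffice for a large constant $C$.

Flags remain exactly $0$ or $1$. They arise only from signs, Boolean operations, and averages of identical flags. Switched-off writes are exactly zero. Uniform attention has exactly tied scores. Whenever a lookup has several matches, their keys were snapped by the same sublayers, so their scores also tie exactly.

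Every other number that affects the result is computed from flags and preamble values by a bounded number of operations, because states are snapped in each iteration. The nonzero vectors normalized in these computations have norm at least $\bar N^{-O(1)}$. Errors are therefore at most $\bar N^{O(1)-C}$, and they do not accumulate across iterations.

All nonzero sign tests and all gaps between winning and losing scores have size at least $\bar N^{-O(1)}$, with one exception. The exception is the warm-up test for $t$ between its two thresholds, and any outcome there satisfies (4). For large $C$, the rounded transformer thus simulates the counting machine correctly.

**Resource accounting.** It suffices to use $T=O(\log N)$ iterations and
$$2\beta_0(N+1)+(T+1)\bigl\lceil128\beta_0(N+1)^{1/h}\bigr\rceil^K=O\bigl(N^{\kappa+5/h}\log N\bigr)=O(N^{\kappa+\varepsilon})$$
padding symbols. The width is constant, the precision is $O(\log\bar N)=O(\log N)$, and every head is strictly causally masked. ∎
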